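# The number of nondecomposable solutions to systems of group equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the nondecomposable solutions of Gomory's master group problem. For every finite abelian group of order $N$, we give a formula for the logarithm of their number with an error of order $N^{1/3}(\log N)^{O(1)}$. The formula depends only on the order and the exponent of the group, and the power $1/3$ in its error term cannot be lowered. For a fixed number $r\ge3$ of equations with a common modulus $n\to\infty$, we show that the logarithm is asymptotic to $\binom{r-1}{2}n\log n$. Together, these results give the asymptotics of the logarithm for up to three equations with arbitrary moduli. As an application of the method, we obtain a sufficient condition for a fractional point to satisfy every inequality that is valid for a group relaxation with bound constraints.

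**Keywords:** Gomory corner polyhedron – irreducible group solutions – zero-sum sequences – simultaneous lifting

## 1 Introduction

Gomory (1969) relaxed an integer program to one equation in a finite abelian group. Köppe et al. (2004) used the nondecomposable solutions of this equation as the variables of a reformulation. Jach et al. (2006) derived simultaneous lifting coefficients from the same solutions and tabulated them for cyclic groups of order at most 52. Their procedure reads $r$ rows modulo $d_1,\dots,d_r$, so that the group $\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_r}$ is in general not cyclic. The cost of both methods is governed by the number of nondecomposable solutions, which Jach et al. (2006, Remark 13) suspected to be exponential in the group order. We study this number for arbitrary groups.

Let $G$ be a finite abelian group of order $N\ge2$ and exponent $n$. Its *master group problem* is

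$$\sum_{g\in G}x_g\,g=b,\qquad x\in\mathbb Z_+^G. \tag{1}$$

We identify $x$ with the *sequence* (that is, the multiset) containing $x_g$ copies of each $g$. We write $\Sigma(S)$ for the set of sums of subsequences of $S$, including the empty one. A sequence is *zero-sum free* if no nonempty subsequence has sum zero.

**Definition 1.** A nonzero solution $x$ of (1) is *irreducible*, or *nondecomposable*, if no other nonzero solution $\tilde x$ satisfies $\tilde x\le x$. We denote by $F(G)$ the number of irreducible solutions for $b=0$, and by $Z(G)$ the number of zero-sum free sequences over $G$.

The nonempty zero-sum free sequences are exactly the irreducible solutions with $b\ne0$. Appending the negative of the sum maps the zero-sum free sequences onto the irreducible solutions with $b=0$, cf. Jach et al. (2006, Theorem 5). Hence

$$F(G)\le Z(G)\le N\,F(G). \tag{2}$$

**Example 2.** Take a homomorphism of $G$ onto $\mathbb Z_n$, and regard an element with image $k\in\{1,\dots,n-1\}$ as a part of size $k$ in one of $N/n$ colors. Every colored partition of an integer less than $n$ is then a zero-sum free sequence.

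The number of these partitions is measured by

$$\Psi(G)=\min_{x>0}\Big\{nx+\frac Nn P(x)\Big\},\qquad P(x)=-\sum_{k\ge1}\log\big(1-e^{-kx}\big).$$

Our first main result (Theorem 10) is that, with an absolute constant $\kappa$, every $G$ satisfies

$$\log F(G)=\Psi(G)+O\big(N^{1/3}\log^\kappa N\big).$$

In particular, $F(G)\le\exp\big((\pi\sqrt{2/3}+o(1))\sqrt N\big)$ for any number of rows. For three or more rows with a common modulus, the error term can exceed the main term. Our second main result (Theorem 15) treats this case. For fixed $r$ and $n\to\infty$, the two theorems give

$$\log F(\mathbb Z_n^r)\sim\begin{cases}\pi\sqrt{2n/3},& r=1,\\ \gamma n,& r=2,\\ \binom{r-1}2\,n\log n,& r\ge3,\end{cases}$$

where $\gamma=\min_{x>0}(x+P(x))\approx1.68$.

The earlier estimates known to us concern cyclic groups. Kac (1983) and Dixmier et al. (1987) bounded $F(\mathbb Z_n)$ from below in terms of the partition function, in connection with invariants of binary forms. For groups of prime order, Szemerédi and Vu (2005) found the asymptotic logarithm of the number of zero-sum free sets. Nguyen and Vu (2009) did the same for sequences with a fixed bound on the multiplicities. The survey of Cziszter et al. (2016) notes how little is known about $F(G)$ in general.

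We shall need the following published results.

**Property 3.**

*(i) (Chernoff bound; see Hoeffding, 1963.) Let $Y$ be a sum of independent random variables in $[0,1]$, or the sum of a sample drawn without replacement from numbers in $[0,1]$. Then $\Pr(Y\le \mathbb EY/2)\le e^{-\mathbb EY/8}$.*

*(ii) (Erdős and Rado, 1960.) Among more than $k!(J-1)^k$ distinct sets of size $k$, there are $J$ sets whose pairwise intersections all coincide.*

*(iii) (Alon and Dubiner, 1995.) For each $r$ there is a constant $c_r$ such that, for all $m$, every sequence of at least $c_rm$ terms over $\mathbb Z_m^r$ contains $m$ terms with sum zero.*

Section 2 shows that some character is small on every zero-sum free sequence. Sections 3 and 4 contain the two counting theorems, and section 5 returns to lifting. Throughout, logarithms are natural and

$$L=\log(20N),\qquad K=400L^2.$$

## 2 Subset sums and characters

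**Definition 4.** A *character* of $G$ is a homomorphism $\chi\colon G\to\mathbb R/\mathbb Z$. Let $\tilde\chi(g)$ be the representative of $\chi(g)$ in $(-\frac12,\frac12]$. The *width* of a sequence $S$ is $w_\chi(S)=\sum_{g\in S}|\tilde\chi(g)|$. We write $w^+_\chi(S)$ and $w^-_\chi(S)$ for the contributions of the terms with $\tilde\chi(g)>0$ and $\tilde\chi(g)<0$, respectively.

The use of characters to make subset sums grow follows Alon and Dubiner (1995). Here we need a growth estimate that is linear in the width.

**Lemma 5.** *Let $A\subset G$ with $0<|A|\le N/2$, and put $d_A(g)=|(A+g)\setminus A|/|A|$. If $w_\chi(S)\ge w$ for all $\chi\neq0$, then $\sum_{g\in S}d_A(g)\ge w/(8L)$.*

*Proof.* The function $d=d_A$ takes values in $[0,1]$ and satisfies $|d(z+g)-d(z)|\le d(g)$. Its mean is $1-|A|/N\ge\frac12$, so at most $2N/3$ points have $d<\frac14$. Put $f=e^{-4Ld}$. Since $\|f\|_2\ge f(0)=1$, we have

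$$\sum_zf(z)\le\sqrt{2N/3}\,\|f\|_2+\tfrac1{20}\le\sqrt{4N/5}\,\|f\|_2 .$$

Let $\hat f(\chi)=\sum_z f(z)e^{-2\pi i\chi(z)}$. The numbers $\lambda_\chi=|\hat f(\chi)|^2/(N\|f\|_2^2)$ sum to 1, and $\lambda_0\le\frac45$.

We have $|f(z+g)-f(z)|\le4Ld(g)\max\{f(z),f(z+g)\}$. Parseval's identity therefore gives

$$16\sum_\chi\lambda_\chi\tilde\chi(g)^2\le\sum_\chi\lambda_\chi\big|e^{2\pi i\chi(g)}-1\big|^2\le32L^2d(g)^2 .$$

Hence $\sum_\chi\lambda_\chi|\tilde\chi(g)|\le\sqrt2\,Ld(g)$. Summing over $S$ yields $w/5\le\sqrt2\,L\sum_{g\in S}d(g)$. □

**Theorem 6.** *If $w_\chi(S)\ge K$ for all $\chi\ne0$, then $\Sigma(S)=G$. If $S$ is zero-sum free, then $w_\chi(S)\le2K$ for some $\chi\neq0$.*

*Proof.* Let $g_1,\dots,g_\ell$ be a uniformly random ordering of $S$. Put $k=\lfloor\ell/2\rfloor\ge\ell/3$ and $A_i=\Sigma(g_1,\dots,g_i)$. Let $\mathcal E_i$ be the event that $|A_i|\le N/2$ and that $g_{i+1},\dots,g_\ell$ has width at least $K/4$ for all $\chi\ne0$. This event is determined by $g_1,\dots,g_i$, and $\mathcal E_k\subset\mathcal E_i$ for $i\le k$. We have

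$$\log|A_{i+1}|-\log|A_i|=\log\big(1+d_{A_i}(g_{i+1})\big)\ge d_{A_i}(g_{i+1})/2 .$$

On $\mathcal E_i$, the conditional expectation of this increment is at least $K/(64L\ell)$ by Lemma 5. The increments sum to at most $L$, so $\Pr(\mathcal E_k)\le192L^2/K=0.48$. By Property 3(i),

$$\Pr(|A_k|\le N/2)\le0.48+Ne^{-K/16}<\tfrac12 .$$

The same bound holds for the last $k$ terms. Thus $S$ has two disjoint subsequences with more than $N/2$ subset sums each, and $\Sigma(S)=G$.

If $S$ is zero-sum free and contains $g$, then $-g$ is not a subset sum of the other terms. These terms therefore have width less than $K$ for some $\chi\ne0$. □

## 3 Irreducible solutions in arbitrary groups

To allow an induction over subgroups, we fix $n$ and assume in this section only that $nG=0$, unless stated otherwise. All constants are absolute. We put $M=\min\{n,\sqrt N\}$ and

$$\Psi(N,\mu)=\min_{x>0}\Big\{\mu nx+\frac NnP(x)\Big\},\qquad\Psi(N)=\Psi(N,1).$$

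The expansion $xP(x)=\sum_{j\ge1}x/\big(j(e^{jx}-1)\big)$ shows that $xP(x)$ is decreasing and tends to $\pi^2/6$ as $x\to0$. Hence $\Psi(N)\le\pi\sqrt{2N/3}$.

For $x\le1$, the functions $P$, $-P'$, $P''$ have the orders $x^{-1}$, $x^{-2}$, $x^{-3}$. For $x\ge1$, all three have the order $e^{-x}$. The minimizer in $\Psi(N,\mu)$ solves $-P'(x)=\mu n^2/N$. For $\frac12\le\mu\le1$, it therefore satisfies

$$\frac NnP(x)=\Theta(M),\qquad nx=O(ML),\qquad\frac N{n^3}P''(x)=O(1/M). \tag{3}$$

**Lemma 7.**

*(i) We have $\Psi(N)=O(ML)$ and $\Psi(N)-\Psi(N/2)=\Omega(M)$.*

*(ii) We have $\Psi(N,\mu)\le\max\{\mu,\sqrt\mu\}\,\Psi(N)$.*

*(iii) For $\chi\ne0$, at most $e^{\Psi(N,\mu)}$ sequences over $\{g:\tilde\chi(g)>0\}$ have width at most $\mu$. The same holds for $\{g:\tilde\chi(g)<0\}$.*

*Proof.* (i) This follows from (3), using the minimizer for $N$ also for $N/2$.

(ii) This is clear for $\mu\ge1$. For $\mu<1$, replace $x$ by $x/\sqrt\mu$ and use $P(x/\sqrt\mu)\le\sqrt\mu\,P(x)$.

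(iii) Let $m\le n$ be the order of $\chi$. Each value of $\chi$ is taken $N/m$ times. For every $t>0$, the number in question is thus at most $\exp\big(t\mu+\frac NmP(t/m)\big)$. Now use $P(t/m)/m\le P(t/n)/n$ and put $t=nx$. □

**Lemma 8.** *If $H$ is the kernel of a homomorphism of $G$ onto $\mathbb Z_n$, then*

$$\log Z(G)\ge\Psi(N)+\log Z(H)-O(L\sqrt M).$$

*Proof.* A colored partition from Example 2 remains zero-sum free when we append a zero-sum free sequence over $H$. So it suffices to count the partitions.

Let $\eta=C/\sqrt M$ with a large constant $C$. We may assume $\eta\le\frac12$, since otherwise $\Psi(N)=O(L)$. Let $x$ be the minimizer for $\mu=1-\eta$. Give each colored part of each size $k\geq1$ an independent geometric multiplicity with ratio $e^{-kx}$, and let $nY$ be the total size. Then $Y$ has mean $\mu$, and its variance is at most $\eta^2/2$ by (3). Thus $|Y-\mu|<\eta$ with probability at least $\frac12$.

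Each such outcome is a partition of an integer less than $n$. Its probability is

$$\exp\Big(-nxY-\frac NnP(x)\Big)\le\exp\big(-\Psi(N,\mu)+nx\eta\big).$$

The claim follows from $\Psi(N,\mu)\ge\mu\Psi(N)$ and (3). □

The upper bound rests on the following structure theorem. Its first step adapts the sunflower argument of Erdős and Sárközy (1992).

**Theorem 9.** *For $0<\nu\le0.01$ there is a family $\mathcal F$ of at most $\exp\big((N/\nu)^{1/3}L^{O(1)}\big)$ sequences over $G$ with the following property. Let $S$ be zero-sum free, and let $\chi\ne0$ satisfy $w_\chi(S)\le4K$. Then $S$ splits into $S_0,S_1,S_2$, where $|S_0|\le L^{O(1)}/\nu$, $S_1\in\mathcal F$, and one of the following holds:*

*(i) $S_1$ is empty and, possibly after replacing $\chi$ by $-\chi$, we have $w_\chi^+(S_2)\le1+\nu$ and $w^-_\chi(S_2)\le\nu$;*

*(ii) $w_\chi(S_2)\le0.01$;*

*(iii) $S_2$ lies in a proper subgroup;*

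*(iv) some $\chi'\ne0$ satisfies $w^+_{\chi'}(S_2)\le w^+_\chi(S)/2$ and $w^-_{\chi'}(S_2)\le w^-_\chi(S)/2$.*

*Proof.* We put the empty sequence into $\mathcal F$ and set

$$k=\lceil\log_2N\rceil,\quad J=\lceil10^4kK^2\rceil,\quad\delta=\frac\nu{16k^2J},\quad\beta=\frac{J\delta}3,\quad W=\frac{16K^2}\beta .$$

Both $1/\delta$ and $W$ are at most $L^{O(1)}/\nu$. Let $S_0$ consist of the at most $4K/\delta$ terms with $|\tilde\chi(g)|>\delta$, and let $R$ be the rest of $S$. By symmetry we may assume $w^+_\chi(R)\ge w^-_\chi(R)$. We may also assume $w^+_\chi(R)>1/200$, for otherwise (ii) holds with $S_2=R$.

We work in the group

$$\tilde G=\{(g,s)\in G\times\mathbb R: s\equiv\chi(g)\bmod 1\}$$

and call $s$ the *height* of $(g,s)$. Each term $g$ is identified with its lift $(g,\tilde\chi(g))$. Neither $(0,0)$ nor $(0,1)$ is a nonempty subset sum of $R$.

If $h\in\tilde G$ has height $\tau>0$, then $\tilde G/\langle h\rangle$ has order $N\tau$. Let $\Phi$ be the set of nonzero characters of $\tilde G$ that vanish on some element with height in $(0,1)$. Then $|\Phi|\le N^2$.

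Select each term of $R$ independently with probability $\beta/(8K)=2K/W$. By Markov's inequality and Property 3(i), with probability at least $\frac12-N^2e^{-K/4}>0$ the selected sequence $B$ satisfies

$$w_\chi(B)\le\beta,\qquad w_\varphi(B)\ge K\ \text{ for all }\varphi\in\Phi\text{ with }w_\varphi(R)\ge W. \tag{4}$$

We fix such a sequence $B$.

*Step 1: a progression of subset sums.* The terms of positive height in $R\setminus B$ have total height at least $1/400\ge\nu/4$. From them we greedily form $2k^2J$ disjoint packets, each with total height in $[\delta,2\delta)$. Together the packets have height at most $\nu/4$. We have

$$\frac1N\binom{2k^2J}{k}\ge(kJ)^k>k!(J-1)^k .$$

So more than $k!(J-1)^k$ sets of $k$ packets have the same sum in $G$. Their heights lie in $(0,1)$, so they also have the same sum in $\tilde G$. We apply Property 3(ii) and remove the common intersection. This gives $J$ disjoint nonempty subsequences with a common sum $h\in\tilde G$ of height $\tau\in[\delta,2k\delta]$. Let $U$ be their union.

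*Step 2: suppose that $w_\varphi(R)\ge W$ for all $\varphi\in\Phi$ with $\varphi(h)=0$.* By (4) and Theorem 6, $\Sigma(B)$ covers $\tilde G/\langle h\rangle$. Every $z\in\tilde G$ with height in $[\beta,2\beta]$ can thus be written as $\sigma+jh$ with $\sigma\in\Sigma(B)$ and $j\in\mathbb Z$. Comparing heights gives $0\le j\tau\le3\beta$, so $0\le j\le J$. Hence $z$ is a nonempty subset sum of $B\cup U$.

Now add the terms of $R'=R\setminus(B\cup U)$ one at a time. Their heights have absolute value at most $\delta\le\beta$, so each translate of the covered interval of heights meets that interval. Consequently, every element of $\tilde G$ with height in

$$[\,\beta-w^-_\chi(R'),\ 2\beta+w^+_\chi(R')\,]$$

is a nonempty subset sum of $R$. It follows that $w^-_\chi(R')<\beta$ and $w^+_\chi(R')<1$. Therefore $w^-_\chi(R)\le2\beta\le\nu$ and $w^+_\chi(R)\le1+\beta+\nu/4\le1+\nu$. This is (i) with $S_2=R$.

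*Step 3: suppose that $w_\varphi(R)<W$ for some $\varphi\in\Phi$ with $\varphi(h)=0$.* Consider the plane lattice

$$\Gamma=\{(s,y):\ y\equiv\varphi(g,s)\bmod1\text{ for some }(g,s)\in\tilde G\}.$$

Let $m$ be the order of $\chi$, and let $m'$ be the order of $\varphi$ on the subgroup of height zero. Then $\det\Gamma=1/(mm')$, and each point of $\Gamma$ arises from exactly $N\det\Gamma$ elements of $\tilde G$.

For $g\in G$, put $v(g)=(\tilde\chi(g),\tilde\varphi(g))\in\Gamma$, where $\varphi$ is evaluated at the lift of $g$. In the norm $\|(s,y)\|=|s|/(4K)+|y|/W$, we have $\sum_{g\in R}\|v(g)\|\le2$. Let $\mathcal L$ be the line spanned by a fixed shortest nonzero vector of $\Gamma$. Let $S_2$ consist of the terms of $R$ with $v(g)\in\mathcal L$, and let $S_1$ consist of the others.

We first count the possibilities for $S_1$. If the ball of radius $u$ contains a point of $\Gamma\setminus\mathcal L$, then it contains two independent lattice vectors. Its area $8KWu^2$ is then at least $2\det\Gamma$. By Pick's formula, it contains at most $24KWu^2/\det\Gamma$ lattice points. Thus, for every $u$, at most $Au^2$ elements $g$ satisfy $v(g)\notin\mathcal L$ and $\|v(g)\|\le u$, where $A=24KWN$. The $i$-th smallest norm among these elements is therefore at least $\sqrt{i/A}$. For every $t>0$, the number of possibilities for $S_1$ is at most

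$$e^{2t}\prod_{i\ge1}\Big(1-e^{-t\sqrt{i/A}}\Big)^{-1}\le\exp\big(2t+O(A/t^2)\big),$$

by comparison with an integral. We take $t=A^{1/3}$. There are at most $N^3$ pairs $(\chi,\varphi)$, so all these sequences fit into a family $\mathcal F$ of the stated size.

It remains to examine $S_2$. Assume that (iii) fails, so that $S_2$ generates $G$. Then $\mathcal L$ is not the line $s=0$, and we can write it as $y=\alpha s$. The character $\psi=\varphi-\alpha s$ of $\tilde G$ vanishes on the lifts of $S_2$.

If $\psi=0$, then $\alpha\ne0$, and $\varphi(h)=0$ gives $\alpha\tau\in\mathbb Z$. Hence

$$w_\chi(S_2)=w_\varphi(S_2)/|\alpha|\le W\tau\le96kK^2/J\le0.01,$$

which is (ii).

If $\psi\ne0$, the lifts of $S_2$ generate a proper subgroup of $\tilde G$ that projects onto $G$. This subgroup is infinite because $\chi\neq0$. The kernel of its projection is therefore $\{0\}\times e\mathbb Z$ for an integer $e\ge2$. The map $(g,s)\mapsto s/e$ on this subgroup induces a character $\chi'$ of $G$. It satisfies $e\chi'=\chi\ne0$, and $\tilde\chi'=\tilde\chi/e$ on $S_2$. This is (iv). □

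**Theorem 10.** *There is an absolute constant $\kappa$ such that every finite abelian group $G$ of order $N\ge2$ satisfies*

$$\log F(G)=\Psi(G)+O\big(N^{1/3}\log^\kappa N\big).$$

*Proof.* The lower bound follows from (2) and Lemma 8, with $n$ the exponent of $G$. For the upper bound, put $\Delta(N)=5N^{1/3}\log^\kappa(20N)$. We prove by induction on $N$ that

$$\log Z(G)\le\Psi(N)+\Delta(N)\qquad\text{whenever }nG=0 .$$

This is clear for the trivial group. Below, $E$ stands for quantities of the form $N^{1/3}L^{O(1)}$, with constants that do not depend on $\kappa$.

Let $Z'$ be the number of zero-sum free sequences that lie in a proper subgroup. Every proper subgroup lies in the kernel of a nonzero character, so by induction

$$Z'\le N\exp\big(\Psi(N/2)+\Delta(N/2)\big). \tag{5}$$

Let $Z(a,b)$ be the number of zero-sum free $S$ with $w^+_\chi(S)\le a$ and $w^-_\chi(S)\le b$ for some $\chi\ne0$. For $a+b\le2$, we claim that

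$$Z(a,b)\le e^{E+\Delta(N/2)}\Big(e^{\Psi(N/2)}+e^{\Psi(N,a)+\Psi(N,b)}\Big). \tag{6}$$

If $\chi$ has order at most $N^{1/3}$, then at most $2N^{1/3}$ terms lie outside its kernel. Induction applied to the kernel gives the first summand. Otherwise the kernel has order at most $N^{2/3}$, and induction gives $\log Z(\ker\chi)\le O(N^{1/3})+\Delta(N/2)$. Lemma 7(iii) then gives the second summand.

For $a,b\le2K$ and $0<\nu\le0.01$, Theorem 9 yields

$$Z(a,b)\le e^{E_0}Z(1+\nu,\nu)+e^{E_0+E_1}\big(Z(0.01,0.01)+Z'+Z(a/2,b/2)\big), \tag{7}$$

where $E_0=L^{O(1)}/\nu$ and $E_1=(N/\nu)^{1/3}L^{O(1)}$.

We first use (7) with $\nu=0.01$. By Theorem 6, $Z(G)=Z(2K,2K)$. After $O(\log K)$ halvings, we arrive at

$$Z(G)\le e^E\big(Z(1.01,0.01)+Z'\big).$$

We then use (7) once more, with $\nu=\min\{0.01,\,N^{2/3}/M^2\}$. Since $1/\nu\le100N^{1/3}$, we obtain

$$Z(G)\le e^EZ(1+\nu,\nu)+e^{E+E_1}\big(Z(0.51,0.01)+Z'\big). \tag{8}$$

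For the first summand, Lemma 7 gives

$$\Psi(N,1+\nu)+\Psi(N,\nu)\le(1+2\sqrt\nu)\Psi(N)\le\Psi(N)+E .$$

For the second summand, note that $\sqrt{0.51}+\sqrt{0.01}<1$. By (5), (6) and Lemma 7, there is an absolute constant $c>0$ with

$$Z(0.51,0.01)+Z'\le\exp\big(E+\Delta(N/2)+\Psi(N)-cM\big).$$

The saving $cM$ pays for $E_1$. Indeed, the inequality of arithmetic and geometric means gives

$$E_1\le E+M^{2/3}\big(N^{1/3}L^{O(1)}\big)^{1/3}\le cM+E .$$

Thus (8) implies $\log Z(G)\le\Psi(N)+\Delta(N/2)+E$. We choose $\kappa$ such that this last $E$ is at most $N^{1/3}L^\kappa$. Since $5\cdot2^{-1/3}+1<5$, the induction is complete. □

*Remark 11.* The power $1/3$ cannot be lowered. For $G=\mathbb Z_n^3$, two applications of Lemma 8 give $\log F(G)\ge\Psi(G)+(\gamma-o(1))N^{1/3}$.

## 4 Irreducible solutions for a common modulus

In this section $G=\mathbb Z_n^r$, where $r$ is fixed and $n$ is large. Constants may depend on $r$.

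For prime $n$, Pohoata and Zakharov (2022) bounded the size of zero-sum free sets. They split a set into pieces that are well spread in affine subspaces, and then found a zero sum with restricted multiplicities. We follow this plan for subgroups of every rank and for every modulus. The next lemma extends their Lemma 7 and uses the group algebra method of Olson (1969).

**Lemma 12.** *Let $q$ be a power of a prime $p$, and let $0\le j\le r$. For $i$ in a finite index set, let $b_i\in\mathbb Z_q^r$, let $V_i\subset\mathbb Z_q^r$ be a subgroup containing a copy of $\mathbb Z_q^j$, and let $T_i$ be a finite interval of positive integers. If $\sum_i|T_i|>(r-j)(q-1)$, then*

$$0\in\sum_{i\in I}(t_ib_i+V_i)$$

*for some nonempty $I$ and some $t_i\in T_i$.*

*Proof.* Let $\mathbb F$ be an infinite field of characteristic $p$. The group algebra of $\mathbb Z_q^r$, with basis elements $X^g$, is

$$\mathcal A=\mathbb F[y_1,\dots,y_r]/(y_1^q,\dots,y_r^q),\qquad y_l=X^{e_l}-1 .$$

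The linear part of $X^v-1$ is $\sum_lv_ly_l$. For $v\in V_i$, these linear parts span a space of dimension at least $j$. As $\mathbb F$ is infinite, there are linear forms $z_1,\dots,z_{r-j}$ which, together with any one of these spaces, span all linear forms. Let $\mathfrak a$ be the ideal generated by the $z_l$. Since $z_l^q=0$, we have $\mathfrak a^{(r-j)(q-1)+1}=0$.

The maximal ideal of $\mathcal A/\mathfrak a$ is nilpotent, and modulo its square it is spanned by the elements $X^v-1$ with $v\in V_i$. Hence $\mathbb F[V_i]$ maps onto $\mathcal A/\mathfrak a$. We can therefore choose $u_i\in X^{b_i}\mathbb F[V_i]$ with $u_i\equiv1\pmod{\mathfrak a}$.

The powers $u^t$ with $t\in T_i$ form a basis of $\mathbb F[u]/(u-1)^{|T_i|}$. So some polynomial $f_i(u)=1+\sum_{t\in T_i}c_{it}u^t$ is divisible by $(u-1)^{|T_i|}$. It follows that $\prod_if_i(u_i)=0$.

In the expansion of this product, the term 1 must cancel. Every other term is supported on one of the sets $\sum_{i\in I}(t_ib_i+V_i)$, so one of these sets contains 0. □

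**Definition 13.** A sequence $X$ in a coset $a+V$ is a *class* if it contains $s=\lfloor|X|/L^2\rfloor\ge1$ disjoint pairs of terms such that the subset sums of their differences cover $V$. We fix such pairs and call the other terms *free*.

By choosing one term from each pair, we can obtain every element of $sa+V$. By adding free terms, we obtain every element of $ta+V$ as a sum of $t$ terms, whenever $s\le t\le|X|-s$.

**Lemma 14.** *There is a constant $C\geq 1$ such that, for large $n$ and $L^2\le Q\le n^{1/C}$, every sequence of $\lceil n/Q\rceil$ terms contains a class with at least $n/Q^C$ terms.*

*Proof.* We maintain a subsequence $X$ in a coset of a subgroup $V$, starting with the whole sequence and $V=G$. At each stage we put $R=L^6n/|X|$, so that initially $R\le Q^4$. Suppose that there are a nonzero character $\chi$ of $V$, of order $m$, and a coset of $\ker\chi$ such that

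(a) the coset contains more than $(1-1/L)|X|$ terms, or

(b) $m>n/R$ and the coset contains more than $|X|/R$ terms.

Then we pass to these terms and replace $V$ by $\ker\chi$.

There are at most $2L$ steps of type (a), and together they increase $R$ by a bounded factor. A step of type (b) replaces $R$ by at most $R^2$. For suitable $C$, we thus have $R\le Q^{C/2}\le\sqrt n$ as long as at most $2r$ steps of type (b) have occurred. Each of these steps divides $|V|$ by more than $\sqrt n$, so fewer than $2r$ occur. The process ends with $|X|\ge n/Q^{C/2}\ge\sqrt n$.

Now fix a nonzero character $\chi$ of $V$, of order $m$, and call a pair $x,x'$ *good* if $|\tilde\chi(x-x')|\ge R/(8n)$. Every term has at least $|X|/L$ good partners. If $m\le n/R$, this holds because (a) fails. Otherwise the bad partners lie in at most $R/4+1$ cosets of $\ker\chi$, and these contain at most $|X|/2$ terms because (b) fails.

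Draw $s=\lfloor|X|/L^2\rfloor$ disjoint pairs successively at random. Each pair is good with conditional probability at least $1/L-2/L^2\ge1/(2L)$. We compare with a binomial variable and use Property 3(i). With probability at least $1-Ne^{-s/(16L)}>0$, there are at least $s/(4L)$ good pairs for every $\chi\ne0$. The differences then have width at least

$$\frac{sR}{32Ln}\ge \frac{L^3}{64}\ge K$$

for every $\chi\neq0$, and Theorem 6 applies in $V$. □

In the next proof, small prime power divisors of $n$ are handled by means of Property 3(iii), as in Girard's (2018) bound for the Davenport constant.

**Theorem 15.** *For fixed $r\ge3$ and $n\to\infty$,*

$$\log F(\mathbb Z_n^r)=\left(\binom{r-1}2+O\Big(\frac1{\log\log n}\Big)\right)n\log n .$$

*Proof.* By (2), it suffices to estimate $Z(G)$.

*Lower bound.* For each $k=1,\dots,r-2$, choose $n-1$ terms whose first $k-1$ coordinates are 0 and whose $k$-th coordinate is 1. A nonempty subsequence has nonzero sum in the coordinate given by the least $k$ that occurs. There are at least $(n^{r-k})^{n-1}/(n-1)!\ge n^{(r-k-1)(n-1)}$ choices for each $k$. Hence $\log Z(G)\ge\binom{r-1}2(n-1)\log n$.

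*Choice of a scale.* The letter $q$ will range over the prime powers greater than 1 that divide $n$. Put $\Lambda(q)=\log p$ if $q$ is a power of $p$, so that $\sum_q\Lambda(q)=\log n$.

Start with $Q=L^2$, and repeatedly replace $Q$ by $Q^{2C+2}$. This produces $\Omega(\log\log n)$ values with $\log Q\le\sqrt{\log n}$, and their intervals $(\sqrt Q,Q^{C+1})$ are disjoint. We can therefore fix one of these values such that

$$\sum_{\sqrt Q<q<Q^{C+1}}\Lambda(q)=O\Big(\frac{\log n}{\log\log n}\Big). \tag{9}$$

Let $S$ be zero-sum free. By Property 3(iii), $|S|<c_rn$. Repeated use of Lemma 14 splits $S$ into a remainder of at most $n/Q$ terms and $O(Q^C)$ classes $X_i$. The class $X_i$ lies in a coset $a_i+V_i$, has $s_i$ pairs, and has $\ell_i$ terms, where $n/Q^C\le\ell_i\le2n/Q$.

Let $j_q(V)$ be the largest $j$ such that $V$ contains a copy of $\mathbb Z_q^j$. Let $\ell(q,j)$ be the sum of the $\ell_i$ with $j_q(V_i)\ge j$. For $1\le j\le r$, we claim that

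$$\ell(q,j)\le(r-j)n+O(n/L+n/q)\qquad\text{if }q\le\sqrt Q\text{ or }q\ge Q^{C+1}. \tag{10}$$

To prove this, we consider only the classes with $j_q(V_i)\ge j$ and put $m=n/q$. We shall apply Lemma 12 in $mG\cong\mathbb Z_q^r$ with the subgroups $V_i\cap mG$, each of which contains a copy of $\mathbb Z_q^j$.

*The case $q\ge Q^{C+1}$.* Take $b_i=ma_i$ and $T_i=\{t:s_i\le tm\le\ell_i-s_i\}$. For $t\in T_i$, the set $tb_i+V_i$ consists of nonempty subset sums of $X_i$. Since $S$ is zero-sum free, Lemma 12 gives

$$(r-j)q\ge\sum_i|T_i|\ge\sum_i\big((1-2/L^2)\ell_i/m-1\big).$$

There are $O(Q^C)$ classes, and $mQ^C\le n/Q$. So (10) follows.

*The case $q\le\sqrt Q$.* We form disjoint blocks by repeating the following three steps.

1. Discard every class $X_i$ that has fewer than $\ell_i/L$ unused free terms. Stop if the remaining classes have fewer than $c_rm$ unused free terms in total.
2. Choose classes whose unused free terms number between $c_rm$ and $(c_r+1)m$; this is possible since $\ell_i\le 2n/Q\le m$. By Property 3(iii) in $G/mG\cong\mathbb Z_m^r$, some $m$ of these terms have a sum $b\in mG$. They form the next block and are marked as used.
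3. The chosen classes have at most $(c_r+1)Lm$ terms in total. So one of them, say $X_i$, contributes at least $\ell_i/((c_r+1)L)\ge s_i$ terms to the block. Reserve the pairs of $X_i$ for this block, and discard $X_i$.

In a block, we may replace $s_i$ free terms of $X_i$ by one term from each reserved pair. Its sum can thereby be made any element of $b+V_i$, independently of the other blocks. Lemma 12, with all intervals equal to $\{1\}$, shows that there are at most $(r-j)q$ blocks.

Each block accounts for at most $m+2n/Q$ terms, including those discarded in step 3. The paired terms and the free terms discarded in step 1 number $O(n/L)$. Fewer than $c_rm$ free terms remain at the end. Since $q/Q\le1/L$, this proves (10).

*Counting.* The structure theorem for finite abelian groups gives $\log(|V|/n)=\sum_q\Lambda(q)(j_q(V)-1)$. With $\log_+=\max\{\log,0\}$, we obtain

$$\sum_i\ell_i\log_+\frac{|V_i|}n\le\sum_q\Lambda(q)\sum_{j=2}^r\ell(q,j)\le\binom{r-1}2n\log n+O\Big(\frac{n\log n}{\log\log n}\Big). \tag{11}$$

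Here we used (10), the bound $\ell(q,j)=O(n)$ for the $q$ in (9), and $\sum_q\Lambda(q)/q=O(\log\log n)$. The last estimate follows from Mertens' bound for $q\le\log n$; the larger $q$ contribute at most 1.

Every subgroup of $G$ has $r$ generators. So the cosets and the numbers $\ell_i$ can be chosen in $\exp(O(Q^CL))=e^{o(n)}$ ways. The remainder can be chosen in $\exp(O(nL/Q))=e^{o(n)}$ ways. Given these data, the logarithm of the number of possibilities for $X_i$ is at most

$$\log\binom{|V_i|+\ell_i}{\ell_i}\le\ell_i\log\Big(e+\frac{e|V_i|}{\ell_i}\Big)\le\ell_i\log_+\frac{|V_i|}n+O(\ell_i\log Q).$$

Summing over $i$ and using (11) and $\log Q\le\sqrt{\log n}$ completes the proof. □

**Corollary 16.** *Let $G$ be a product of at most $r$ cyclic groups, where $r$ is fixed and $N\to\infty$. Then $\log F(G)=\Theta(\Psi(G))$. If $r\le3$, then $\log F(G)\sim\Psi(G)$.*

*Proof.* The exponent satisfies $n\ge N^{1/r}$. By (2) and Lemmas 7 and 8, $\log F(G)\ge(1-o(1))\Psi(G)$. If $n\ge N^{1/3}L^{\kappa+1}$, Theorem 10 gives a matching upper bound.

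Otherwise, the minimizer in $\Psi(G)$ is $x=\log(N/n^2)+O(1)$. Hence $\Psi(G)\sim n\log(N/n^2)=\Theta(nL)$. Property 3(iii) gives $\log F(G)=O(nL)$, which proves the first assertion. If in addition $r\le3$, then $G$ embeds in $\mathbb Z_n^3$ and $N=n^{3-o(1)}$. So $\Psi(G)\sim n\log n$, and Theorem 15 gives the upper bound. □

The second assertion does not extend to four rows: $\Psi(\mathbb Z_n^4)\sim2n\log n$, whereas $\log F(\mathbb Z_n^4)\sim3n\log n$.

## 5 An application to simultaneous lifting

Let $g_1,\dots,g_k$ and $b$ be the images in $G$ of the columns and the right-hand side of an integer program with positive integer upper bounds $u$. The lifted inequalities of Jach et al. (2006, Theorem 12 and Remark 13) are valid for the polytope

$$R_G=\operatorname{conv}\Big\{z\in\mathbb Z^k:\ \sum_iz_ig_i=b,\ 0\le z\le u\Big\}.$$

Theorem 6 restricts the points that such inequalities can cut off.

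**Theorem 17.** *Let $x\in\mathbb R^k$ with $0\le x\le u$. If*

$$\sum_i\min\{x_i,u_i-x_i\}\,|\tilde\chi(g_i)|\ge1600\log^2(20N)$$

*for every character $\chi\neq0$ of $G$, then $x\in R_G$.*

*Proof.* It suffices to find, for every $c\in\mathbb R^k$, a feasible integer point $z$ with $c^\top z\le c^\top x$. Complementing a variable preserves the hypothesis, so we may assume $c\ge0$.

Let the $y_i$ be independent binomial variables with $u_i$ trials and mean $x_i/2$. By Markov's inequality, $c^\top y\le c^\top x$ with probability at least $\frac12$. The sequence with $y_i$ copies of $g_i$ has expected width at least $2K$ for every $\chi\ne0$. By Property 3(i), all these widths are at least $K$ with probability at least $1-Ne^{-K/4}>\frac12$.

Fix $y$ with both properties. Theorem 6 gives an integer vector $0\le z\le y$ with $\sum_iz_ig_i=b$, and then $c^\top z\le c^\top x$. □

**Conclusions.** A database of irreducible solutions has $\exp(O(\sqrt N))$ entries for every group of order $N$. For up to three rows, the leading term of its logarithm depends only on the order and the exponent, and it is accounted for by colored partitions. For any fixed number $r\ge3$ of rows with a common modulus, the leading term is given by Theorem 15.

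Two cases remain open, both with exponent at most $N^{1/3+o(1)}$. For a fixed number $r\ge4$ of rows with unequal moduli, we have determined $\log F(G)$ only up to a constant factor. When the number of rows grows, as for $\mathbb Z_3^r$, our results do not give its order of magnitude.
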